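\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\numberwithin{equation}{section}
\title{\bf Time-Invariant Linear Quadratic Stackelberg Stochastic Differential Games: Closed-Loop Solvability on Long and Infinite Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\im}{\operatorname{im}}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad For a linear quadratic Stackelberg stochastic differential game on a fixed finite horizon, Li and Shi derived a cross-coupled Riccati equation as a necessary condition for closed-loop solvability. We consider their game with constant coefficients and positive definite control weights, and give necessary and sufficient conditions on long and infinite horizons. When the state weights are positive definite and the terminal weights are nonnegative, open-loop solvability on $[0,\infty)$, closed-loop solvability on $[0,\infty)$, and boundedness of the solution to a reduced Riccati equation are all equivalent to two conditions on the dynamics alone: the players together can stabilize the state, and the follower can stabilize the subspace that he can reach. The closed-loop strategies then converge exponentially as the horizon grows. The second condition is automatic in the absence of noise. If only this condition fails, the leader's value still converges, but to a degenerate quadratic form, whose null space we compute. For indefinite state weights and a follower's cost that is coercive uniformly in the horizon, the Riccati solution converges to a stabilizing solution if and only if the two conditions hold and the leader's cost is also coercive uniformly in the horizon.

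\section{Introduction}

We begin with notation. The symmetric $n\times n$ matrices form the space $\mathbb{S}^n$, and $\im B$ is the range of a matrix $B$. A one-dimensional standard Brownian motion $W$ is given on a complete probability space, and $\mathbb{F}$ is its augmented natural filtration. For $0<T\leqslant\infty$, we write $L^2_{\mathbb{F}}(0,T)$ for the Hilbert space of progressively measurable processes, with values in a Euclidean space, such that
$$\|f\|_T^2\triangleq\E\int_0^T|f(s)|^2ds<\infty .$$
In particular, $\|\cdot\|_\infty$ is an $L^2$-norm. The letter $K$ stands for a constant that may change from line to line but does not depend on the horizon.

The state obeys the {\it stochastic differential equation} (SDE for short)
\begin{equation}\label{state}
dx=\big(Ax+B_1u_1+B_2u_2\big)ds+Cx\,dW,\qquad x(0)=x_0\in\R^n,
\end{equation}
with constant matrices. The $\R^{m_1}$-valued control $u_1$ belongs to the follower, and the $\R^{m_2}$-valued control $u_2$ to the leader. A triple $\xi=(x,u_1,u_2)$ is {\it admissible} if it lies in $L^2_{\mathbb{F}}(0,T)$ and solves (\ref{state}). Let $\Xi_T(x_0)$ be the set of these triples. For $i=1,2$, put
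\begin{equation}\label{cost}
J_i^T(\xi,\xi')=\E\bigg\{\int_0^T\big[\la Q_ix,x'\ra+\la R_iu_i,u_i'\ra\big]ds+\la G_ix(T),x'(T)\ra\bigg\},
\end{equation}
where the terminal term is absent if $T=\infty$. The {\it cost functional} of Player $i$ is $J_i^T(\xi)\triangleq J_i^T(\xi,\xi)$.

The leader announces a process $u_2$, and the follower minimizes $J_1^T$ over the triples in $\Xi_T(x_0)$ with this last component. If $T=\infty$, the leader has to leave the follower at least one such triple. Let $\Xi_T^*(x_0)$ be the set of admissible triples in which $u_1$ is a best response to $u_2$. The leader's value is
\begin{equation}\label{value}
V_T(x_0)=\inf\big\{J_2^T(\xi)\,\big|\,\xi\in\Xi_T^*(x_0)\big\}.
\end{equation}
This is a {\it linear quadratic (LQ for short) Stackelberg stochastic differential game}.

The device of adjoining a multiplier of the leader to the state goes back to the deterministic theory, see Simaan and Cruz \cite{SC1973}, and was developed for stochastic systems by Yong \cite{Yong2002}. For the deterministic Riccati equations, see Freiling et al.\ \cite{FJL2001} and Jungers \cite{J2008}. Following Sun and Yong \cite{SY2014}, Li and Shi \cite{LS2020} asked for optimal feedback strategies that do not depend on the initial state. Their main result, Theorem 4.2, allows time-dependent coefficients on a fixed finite interval. It states that if the leader's problem is closed-loop solvable, then a $2n\times2n$ cross-coupled Riccati equation has a solution, which determines the strategy and the value. The converse and the solvability of that equation were left open there, and the sequel \cite{LS2021} also gives necessary conditions for the leader. On finite horizons, related Riccati equations were solved by Sun et al.\ \cite{SWW2023} for zero-sum games and by Hu et al.\ \cite{HJX2019} for classes of forward-backward LQ problems. L\"u et al.\ \cite{LMW2026} study a different, time-consistent, solution concept. For infinite-horizon and stabilization problems in discrete time, see Mukaidani and Xu \cite{MX2017} and Sun et al.\ \cite{SXZZ2023}.

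We ask when the closed-loop solution of \cite{LS2020} remains bounded as the horizon grows, and when it exists for $T=\infty$. With a single controller these questions are well understood. Sun and Yong \cite{SY2018} proved that open-loop and closed-loop solvability coincide on $[0,\infty)$. Exponential convergence of the Riccati solution underlies the turnpike theory of Sun et al.\ \cite{SWY2022}, and Hu et al.\ \cite{HLWX2026} characterized this convergence for indefinite costs. These results are the models for ours, but they do not apply to the leader. The quadratic term of his Riccati equation is indefinite, and his cost does not contain $u_1$. Moreover, the follower's Riccati solution, which enters the leader's coefficients in \cite{LS2020}, may diverge as $T\to\infty$.

Our answer involves two conditions. Condition (S1) says that the two players together can stabilize (\ref{state}). Condition (S2) says that the follower can stabilize the smallest subspace that contains $\im B_1$ and is invariant under $A$ and $C$. If this subspace has dimension $r$, the Riccati equation of \cite{LS2020} reduces to an autonomous equation of size $n+r$. For constant coefficients and $R_1,R_2>0$, we prove the following.
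\begin{itemize}
\item Let $Q_i,G_i$ be possibly indefinite, and let the follower's cost be coercive uniformly in the horizon. The Riccati solution is global and converges to a stabilizing solution of the algebraic equation if and only if (S1) and (S2) hold and the leader's cost is coercive uniformly in the horizon. The game is then closed-loop solvable for every $T\leqslant\infty$, and the convergence is exponential (Theorem \ref{thm1}). Theorem \ref{thm2} gives the corresponding equivalence for $T=\infty$ alone.
\item Let $Q_i>0$ and $G_i\geqslant0$. Then $V_T$ has a finite limit at every initial state if and only if (S1) holds. The limit is $V_\infty$, and its null space is given by a formula (Theorem \ref{thm3}).
\item Under the same signs, open-loop solvability on $[0,\infty)$, closed-loop solvability on $[0,\infty)$, and closed-loop solvability on all finite horizons with uniformly bounded gains and values are each equivalent to (S1) together with (S2) (Theorem \ref{thm4}).
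\end{itemize}
Condition (S2) always holds if $C=0$, so it expresses an obstruction created by the noise. To our knowledge it has not been identified before.

Section 2 collects facts on stabilizability and defines closed-loop solvability. Section 3 estimates the follower's response uniformly in the horizon. Section 4 treats the leader and contains the main theorems and an example. Section 5 concludes.

\section{Preliminaries}

We call the system $[A,C]$ {\it stable} if every solution of $dz=Az\,ds+Cz\,dW$ with deterministic initial state lies in $L^2_{\mathbb{F}}(0,\infty)$. We call $[A,C;B]$ {\it stabilizable} if $[A+BF,C]$ is stable for some matrix $F$. The next result is taken from \cite[Sections 2 and 3]{SY2018}.

\begin{mypro}\label{known}
(i) $[A,C]$ is stable if and only if $MA+A^\top M+C^\top MC<0$ for some $M>0$. In this case the second moments of its solutions decay exponentially, and the solution of $dz=(Az+b)ds+(Cz+\sigma)dW$ satisfies
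$$\|z\|_T\leqslant K\big(|z(0)|+\|b\|_T+\|\sigma\|_T\big),\qquad T\leqslant\infty.$$
(ii) $[A,C;B]$ is stabilizable if and only if, for every initial state, $dz=(Az+Bw)ds+Cz\,dW$ has a solution $(z,w)\in L^2_{\mathbb{F}}(0,\infty)$.
\end{mypro}

By the usual SDE estimates on bounded intervals, $\Xi_T(x_0)$ is a closed affine subset of $L^2_{\mathbb{F}}(0,T)$, possibly empty if $T=\infty$. It\^o's formula for $|x|^2$ gives, for $\xi\in\Xi_T(x_0)$ and $\xi'\in\Xi_T(x_0')$,
\begin{equation}\label{energy}
\begin{aligned}
\sup_s\E|x(s)|^2&\leqslant|x_0|^2+K\|\xi\|_T^2,\\
|J_i^T(\xi,\xi')|&\leqslant K\big(|x_0|+\|\xi\|_T\big)\big(|x_0'|+\|\xi'\|_T\big).
\end{aligned}
\end{equation}
If $T=\infty$, the function $\E|x(s)|^2$ and its derivative are integrable, so $\E|x(s)|^2\to0$ as $s\to\infty$.

A change $w$ in the follower's control changes the state by a solution of
\begin{equation}\label{dev}
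dz=(Az+B_1w)ds+Cz\,dW.
\end{equation}
The follower's {\it deviations} therefore form the closed subspace
$$\mathcal{D}_T\triangleq\big\{\phi=(z,w,0)\,\big|\,\phi\in\Xi_T(0)\big\}.$$
Let $\mathcal{R}$ be the smallest subspace of $\R^n$ that contains $\im B_1$ and is invariant under $A$ and $C$. Let the columns of $U\in\R^{n\times r}$ be an orthonormal basis of $\mathcal{R}$, and put
$$A_0=U^\top AU,\quad C_0=U^\top CU,\quad B_0=U^\top B_1,\quad N_i=B_iR_i^{-1}B_i^\top,\quad i=1,2,$$
where $R_1,R_2>0$ throughout. Then $AU=UA_0$, $CU=UC_0$ and $B_1=UB_0$. Hence the solutions of (\ref{dev}) that start in $\mathcal{R}$ are the processes $z=Up$ with
\begin{equation}\label{p}
dp=(A_0p+B_0w)ds+C_0p\,dW.
\end{equation}
If $r=0$, everything that involves $p$ is to be omitted. Our two structural conditions are:

\smallskip
\textbf{(S1)} $[A,C;(B_1\ B_2)]$ is stabilizable.

\textbf{(S2)} $[A_0,C_0;B_0]$ is stabilizable.
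\smallskip

Each amounts to the feasibility of a linear matrix inequality \cite{AZ2000}. If $C=cI$, then (S2) holds: the pair $(A_0,B_0)$ is controllable, and its poles can be placed to the left of $-c^2/2$.

We shall also use the subspace
$$\mathcal{V}\triangleq\big\{z_0\in\R^n\,\big|\,\mbox{(\ref{dev}) has a solution }(z,w)\in L^2_{\mathbb{F}}(0,\infty)\mbox{ with }z(0)=z_0\big\}.$$
The following proposition is in the spirit of Wonham's controlled invariant subspaces \cite{W1985}.

\begin{mypro}\label{V}
(i) If $(z,w)\in L^2_{\mathbb{F}}(0,\infty)$ solves (\ref{dev}), then $z$ takes its values in $\mathcal{V}$, almost surely.\\
(ii) There is $\Lambda\in\R^{n\times n}$ such that $\mathcal{V}$ is invariant under $A+N_1\Lambda$ and $C$, and the restriction of $[A+N_1\Lambda,C]$ to $\mathcal{V}$ is stable.\\
(iii) (S2) holds if and only if $N_1\mathcal{V}^\perp=\{0\}$.
\end{mypro}

{\it Proof.} (i) Let $\la S(T)z_0,z_0\ra$ be the minimum of $\|z\|_T^2+\|w\|_T^2$ subject to (\ref{dev}) and $z(0)=z_0$. It is nondecreasing in $T$. If it is bounded, a weak limit of the minimizers, extended by zero, shows that $z_0\in\mathcal{V}$. For the given solution, standard LQ theory on $[t,t+T]$ yields
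$$\E\la S(T)z(t),z(t)\ra\leqslant\|z\|_\infty^2+\|w\|_\infty^2 .$$
By monotone convergence, $z(t)\in\mathcal{V}$ almost surely. By continuity of paths this holds for all $t$ at once.

(ii) Take $z_0\in\mathcal{V}$ and a square integrable solution $(z,w)$ starting from it. The projection of $z$ on $\mathcal{V}^\perp$ vanishes, and so do its drift and diffusion. Thus $Az+B_1w\in\mathcal{V}$ and $Cz\in\mathcal{V}$ almost everywhere. Letting $s\to0$, we get $Cz_0\in\mathcal{V}$ and $Az_0\in\mathcal{V}+\im B_1$. We can therefore choose $F'$ with $(A+B_1F')\mathcal{V}\subseteq\mathcal{V}$. Then $w-F'z$ takes its values in $\mathcal{W}\triangleq\{w\,|\,B_1w\in\mathcal{V}\}$.

Apply Proposition \ref{known}(ii) to $[A+B_1F',C;B_1]$, with state space $\mathcal{V}$ and control space $\mathcal{W}$. It gives a matrix $F$ such that $A+B_1F$ leaves $\mathcal{V}$ invariant and $[A+B_1F,C]$ is stable on $\mathcal{V}$. Since $\im N_1=\im B_1$, we can write $B_1F=N_1\Lambda$.

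(iii) The equality $N_1\mathcal{V}^\perp=\{0\}$ means that $\im B_1\subseteq\mathcal{V}$. By (ii), this inclusion makes $\mathcal{V}$ invariant under $A$ and $C$, so it is equivalent to $\mathcal{R}\subseteq\mathcal{V}$. By Proposition \ref{known}(ii), the latter is equivalent to (S2). $\qquad\Box$

\begin{mydef}\label{def}
Let $0<T\leqslant\infty$. The game is open-loop solvable if the infimum in (\ref{value}) is attained for every $x_0\in\R^n$.

A closed-loop strategy is a triple $(\Theta_1,\Theta_2,\Theta_3)$ of bounded measurable deterministic matrix functions that do not depend on $x_0$. Its outcome is the triple $(x,u_1,u_2)$ determined by (\ref{state}), (\ref{p}) and
$$X=\begin{pmatrix}x\\p\end{pmatrix},\qquad p(0)=0,\qquad u_1=\Theta_1X,\quad u_2=\Theta_2X,\quad w=\Theta_3X.$$
The strategy is optimal if, for every $x_0$, its outcome lies in $\Xi_T^*(x_0)$ and attains (\ref{value}). The game is closed-loop solvable if such a strategy exists.
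\end{mydef}

\begin{Remark}
The nonanticipating strategy in \cite[Theorem 4.2]{LS2020} has this form. Its auxiliary process solves an equation of type (\ref{dev}) with initial value zero, and hence equals $Up$. As in \cite{LS2020}, the follower responds to the process $u_2$, not to the feedback law that generates it.
\end{Remark}

\section{LQ problem of the follower}

Our standing assumptions are the following.

\smallskip
\textbf{(H1)} All coefficients are constant, $Q_i,G_i\in\mathbb{S}^n$, and $R_i\in\mathbb{S}^{m_i}$ is positive definite, $i=1,2$.

\textbf{(H2)} There is $\delta>0$ such that $J_1^T(\phi)\geqslant\delta\|\phi\|_T^2$ for all $T<\infty$ and $\phi\in\mathcal{D}_T$.
\smallskip

Letting $T\to\infty$ shows that the inequality in (H2) also holds on $\mathcal{D}_\infty$. We do not assume that the follower can stabilize the whole state.

\smallskip
\textbf{Problem (SLQ)$_f$}. Given $\xi\in\Xi_T(x_0)$, minimize $J_1^T$ over $\xi+\mathcal{D}_T$, which is the set of admissible triples with the same $x_0$ and $u_2$.

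\begin{mypro}\label{response}
Let (H1)-(H2) hold and $T\leqslant\infty$. Problem (SLQ)$_f$ has a unique solution $\xi^*$. It is the only element of $\xi+\mathcal{D}_T$ such that
\begin{equation}\label{orth}
J_1^T(\xi^*,\phi)=0,\qquad\forall\phi\in\mathcal{D}_T.
\end{equation}
Moreover,
\begin{equation}\label{corr}
\|\xi^*-\xi\|_T\leqslant\delta^{-1}\sup_{\phi\in\mathcal{D}_T,\ \|\phi\|_T\leqslant1}|J_1^T(\xi,\phi)|\leqslant K\big(|x_0|+\|\xi\|_T\big).
\end{equation}
\end{mypro}

{\it Proof.} We have $J_1^T(\xi+\phi)=J_1^T(\xi)+2J_1^T(\xi,\phi)+J_1^T(\phi)$. By (\ref{energy}) and (H2), the Lax--Milgram lemma applies on $\mathcal{D}_T$ and gives all the assertions. $\qquad\Box$

\smallskip
By (\ref{orth}), $\Xi_T^*(0)$ is a linear space, and every nonempty $\Xi_T^*(x_0)$ is a translate of it. The next estimate explains the role of (S2): it bounds $u_1$ by the quantities that appear in the leader's cost.

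\begin{mypro}\label{u1}
Let (H1)-(H2) and (S2) hold. Then
$$\|\xi\|_T\leqslant K\big(\|x\|_T+\|u_2\|_T\big),\qquad\forall\xi\in\Xi_T^*(0),\quad T\leqslant\infty.$$
\end{mypro}

{\it Proof.} Let $F_0$ stabilize $[A_0,C_0;B_0]$, and let $g$ solve
$$\begin{aligned}
dg&=\big[(A_0+B_0F_0)g+(A_0U^\top-U^\top A)x-U^\top B_2u_2\big]ds\\
&\quad+\big[C_0g+(C_0U^\top-U^\top C)x\big]dW,\qquad g(0)=0.
\end{aligned}$$
Then $\|g\|_T\leqslant K(\|x\|_T+\|u_2\|_T)$. The processes $p=g+U^\top x$ and $w=u_1+F_0g$ solve (\ref{p}), so $\phi=(Up,w,0)\in\mathcal{D}_T$. The triple $\xi-\phi=(x-Up,-F_0g,u_2)$ has norm at most $K(\|x\|_T+\|u_2\|_T)$. Since $\xi=(\xi-\phi)^*$, the claim follows from (\ref{corr}). $\qquad\Box$

\begin{mypro}\label{approx}
Let (H1)-(H2) hold and $\xi\in\Xi_\infty^*(x_0)$. Let $\xi^T\in\Xi_T^*(x_0)$ be the response to the restriction of $u_2$ to $[0,T]$. Then $J_2^T(\xi^T)\to J_2^\infty(\xi)$ as $T\to\infty$.
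\end{mypro}

{\it Proof.} Put $\phi^T=\xi^T-\xi\in\mathcal{D}_T$, and extend it by zero. This family is bounded by (\ref{corr}). Each of its weak limit points as $T\to\infty$ solves (\ref{dev}) from zero on every bounded interval, and so lies in $\mathcal{D}_\infty$. By (\ref{orth}),
$$\delta\|\phi^T\|_T^2\leqslant J_1^T(\phi^T)=-J_1^T(\xi,\phi^T).$$
The integral part of the right side is a fixed continuous linear functional of $\phi^T$ that vanishes on $\mathcal{D}_\infty$. Hence it tends to zero. The terminal part tends to zero by (\ref{energy}), since $\E|x(T)|^2\to0$. Thus $\|\phi^T\|_T\to0$, and (\ref{energy}) gives the claim. $\qquad\Box$

\smallskip
When (S1) holds, we fix a stabilizer of $[A,C;(B_1\ B_2)]$. For an admissible triple $\xi$ and a finite time $t$, we denote by $\xi^{[t]}\in\Xi_\infty(x_0)$ the triple that equals $\xi$ on $[0,t]$ and follows this feedback afterwards. Then
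\begin{equation}\label{tail}
\big\|\xi^{[t]}-\xi\mathbf{1}_{[0,t]}\big\|_\infty^2\leqslant K\E|x(t)|^2.
\end{equation}
Taking $t=0$, restricting to $[0,T]$ and using (\ref{corr}), we see that under (S1)
\begin{equation}\label{feasible}
\mbox{there is }\xi^0\in\Xi_T^*(x_0)\mbox{ with }\|\xi^0\|_T\leqslant K|x_0|,\qquad T\leqslant\infty.
\end{equation}

\section{LQ problem of the leader}

\textbf{Problem (SLQ)$_l$}. Given $x_0\in\R^n$ and $T\leqslant\infty$, minimize $J_2^T$ over $\Xi_T^*(x_0)$.

\smallskip
We introduce the following matrices of size $n+r$:
$$\mathcal{A}=\begin{pmatrix}A&0\\0&A_0\end{pmatrix},\quad
\mathcal{C}=\begin{pmatrix}C&0\\0&C_0\end{pmatrix},\quad
\mathcal{N}=\begin{pmatrix}N_2&N_1U\\U^\top N_1&0\end{pmatrix},$$
$$\mathcal{Q}=\begin{pmatrix}Q_2&Q_1U\\U^\top Q_1&0\end{pmatrix},\quad
\mathcal{G}=\begin{pmatrix}G_2&G_1U\\U^\top G_1&0\end{pmatrix},\quad
\Pi=\begin{pmatrix}\Pi_1&\Pi_2\\\Pi_2^\top&\Pi_4\end{pmatrix}.$$
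The {\it reduced Riccati equation}, written in the time to go $\tau=T-s$, is
\begin{equation}\label{DRE}
\frac{d\Pi}{d\tau}=\Pi\mathcal{A}+\mathcal{A}^\top\Pi+\mathcal{C}^\top\Pi\mathcal{C}+\mathcal{Q}-\Pi\mathcal{N}\Pi,\qquad\Pi(0)=\mathcal{G}.
\end{equation}
Its algebraic counterpart is
\begin{equation}\label{ARE}
\Pi\mathcal{A}+\mathcal{A}^\top\Pi+\mathcal{C}^\top\Pi\mathcal{C}+\mathcal{Q}-\Pi\mathcal{N}\Pi=0,\qquad\Pi\in\mathbb{S}^{n+r}.
\end{equation}
A solution of (\ref{ARE}) is {\it stabilizing} if $[\mathcal{A}-\mathcal{N}\Pi,\mathcal{C}]$ is stable. When $T=\infty$, the symbols $\Pi(T)$ and $\Pi(T-s)$ stand for a solution of (\ref{ARE}). With $\Pi$ we associate the closed-loop strategy
\begin{equation}\label{strategy}
\begin{gathered}
u_1=-R_1^{-1}B_0^\top y,\qquad u_2=-R_2^{-1}B_2^\top q,\qquad w=-R_1^{-1}B_1^\top q,\\
\mbox{where}\quad Y(s)\equiv\begin{pmatrix}q(s)\\y(s)\end{pmatrix}\triangleq\Pi(T-s)X(s).
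\end{gathered}
\end{equation}
Its closed-loop system is
\begin{equation}\label{closed}
dX=\big[\mathcal{A}-\mathcal{N}\Pi(T-s)\big]X\,ds+\mathcal{C}X\,dW.
\end{equation}

\begin{Remark}
Suppose that $P^1$ and $P$ solve the follower's and the leader's Riccati equations of \cite{LS2020} on $[0,T]$. Adding these equations shows that
$$\Pi(T-s)=\begin{pmatrix}I&0\\0&U^\top\end{pmatrix}\bigg[P(s)+\begin{pmatrix}0&P^1(s)\\P^1(s)&0\end{pmatrix}\bigg]\begin{pmatrix}I&0\\0&U\end{pmatrix}$$
solves (\ref{DRE}), and (\ref{strategy}) is then the strategy of \cite[Theorem 4.2]{LS2020}. This combination can converge as $T\to\infty$ although $P^1$ diverges, see Example \ref{ex}.
\end{Remark}

A {\it pair from} $X_0=(x_0,p_0)\in\R^{n+r}$ consists of a triple $\xi\in\Xi_T(x_0)$ and a triple $\phi=(Up,w,0)\in\Xi_T(Up_0)$. With $X=(x,p)$ and $Y$ as in (\ref{strategy}), its {\it residuals} are
$$e=u_1+R_1^{-1}B_0^\top y,\qquad v=u_2+R_2^{-1}B_2^\top q,\qquad f=w+R_1^{-1}B_1^\top q.$$
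In terms of the residuals, equations (\ref{state}) and (\ref{p}) read
\begin{equation}\label{forced}
dX=\bigg\{\big[\mathcal{A}-\mathcal{N}\Pi(T-s)\big]X+\begin{pmatrix}B_1e+B_2v\\B_0f\end{pmatrix}\bigg\}ds+\mathcal{C}X\,dW.
\end{equation}

\begin{mypro}\label{identity}
Let (H1) hold. Suppose that $T<\infty$ and $\Pi$ solves (\ref{DRE}) on $[0,T]$, or that $T=\infty$ and $\Pi$ solves (\ref{ARE}). Then every pair from $X_0$ satisfies
\begin{equation}\label{square}
J_2^T(\xi)+2J_1^T(\xi,\phi)=\la\Pi(T)X_0,X_0\ra+\E\int_0^T\big[\la R_2v,v\ra+2\la R_1e,f\ra\big]ds.
\end{equation}
\end{mypro}

{\it Proof.} By It\^o's formula, the drift of $\la\Pi(T-s)X,X\ra$ equals
$$\begin{aligned}
&-\la\mathcal{Q}X,X\ra+\la\mathcal{N}Y,Y\ra+2\la q,B_1u_1+B_2u_2\ra+2\la y,B_0w\ra\\
&=-\la\mathcal{Q}X,X\ra-\la R_2u_2,u_2\ra-2\la R_1u_1,w\ra+\la R_2v,v\ra+2\la R_1e,f\ra.
\end{aligned}$$
Here $\la\mathcal{Q}X,X\ra=\la Q_2x,x\ra+2\la Q_1x,Up\ra$, and similarly for $\mathcal{G}$. Integrate and take expectations. If $T=\infty$, the boundary term vanishes because $\E|X(s)|^2\to0$. $\qquad\Box$

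\smallskip
The integrand in (\ref{square}) is indefinite. However, if $\xi$ is a response and $p_0=0$, the left side does not depend on $\phi$. We may then choose $\phi$ so that $f=e$, which completes the square.

\begin{mypro}\label{verify}
Let (H1)-(H2) hold. Suppose that $T<\infty$ and $\Pi$ solves (\ref{DRE}) on $[0,T]$, or that $T=\infty$ and $\Pi$ is a stabilizing solution of (\ref{ARE}).\\
(i) Let $(\bar\xi,\bar\phi)$ be the pair from $X_0=(x_0,p_0)$ generated by (\ref{strategy}). For every pair $(\xi,\phi)$ from any $X_0'$,
\begin{equation}\label{KKT}
J_2^T(\bar\xi,\xi)+J_1^T(\bar\phi,\xi)+J_1^T(\bar\xi,\phi)=\la\Pi(T)X_0,X_0'\ra.
\end{equation}
Moreover, $\bar\xi\in\Xi_T^*(x_0)$, and
\begin{equation}\label{blocks}
J_2^T(\bar\xi)=\la\Pi_1(T)x_0,x_0\ra-\la\Pi_4(T)p_0,p_0\ra.
\end{equation}
(ii) If $T=\infty$, assume in addition that $\Pi_4\leqslant0$. For every $\xi\in\Xi_T^*(0)$ there is $\phi\in\mathcal{D}_T$ such that the pair $(\xi,\phi)$ has $f=e$, and then
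\begin{equation}\label{positive}
J_2^T(\xi)=\E\int_0^T\big[\la R_2v,v\ra+2\la R_1e,e\ra\big]ds.
\end{equation}
The strategy (\ref{strategy}) is optimal, its outcome is the only solution of Problem (SLQ)$_l$, and $V_T(x_0)=\la\Pi_1(T)x_0,x_0\ra$.
\end{mypro}

{\it Proof.} (i) The residuals depend linearly on the pair and vanish for $(\bar\xi,\bar\phi)$. So polarization of (\ref{square}) gives (\ref{KKT}). Taking $\xi=0$ and $\phi\in\mathcal{D}_T$, we see that $\bar\xi$ satisfies (\ref{orth}). Subtracting (\ref{KKT}) for the pair $(0,\bar\phi)$ from (\ref{KKT}) for the pair $(\bar\xi,0)$ gives (\ref{blocks}).

(ii) The requirement $f=e$ means that $w=u_1+R_1^{-1}(B_0^\top y-B_1^\top q)$. With $N_0=B_0R_1^{-1}B_0^\top$, it turns (\ref{p}) into
\begin{equation}\label{companion}
\begin{gathered}
dp=\big(A_*p+B_0u_1+N_0\Pi_2^\top x-U^\top N_1\Pi_1x\big)ds+C_0p\,dW,\\
A_*\triangleq A_0-U^\top N_1\Pi_2+N_0\Pi_4.
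\end{gathered}
\end{equation}
We solve this equation with $p(0)=0$. If $T<\infty$, the solution is square integrable.

If $T=\infty$, it suffices to show that $[A_*,C_0]$ is stable. The lower right block of (\ref{ARE}) reads
$$\Pi_4A_*+A_*^\top\Pi_4+C_0^\top\Pi_4C_0=\Pi_2^\top N_2\Pi_2+2\Pi_4N_0\Pi_4.$$
Let $\tilde p$ be any solution of $[A_*,C_0]$, and put $\tilde v=R_2^{-1}B_2^\top\Pi_2\tilde p$ and $\tilde e=R_1^{-1}B_0^\top\Pi_4\tilde p$. It\^o's formula and $\Pi_4\leqslant0$ give
$$\E\int_0^\infty\big[\la R_2\tilde v,\tilde v\ra+2\la R_1\tilde e,\tilde e\ra\big]ds\leqslant-\la\Pi_4\tilde p(0),\tilde p(0)\ra.$$
Since $\tilde p$ solves (\ref{companion}) for $\xi=0$, the process $(0,\tilde p)$ solves (\ref{forced}) with $v=\tilde v$ and $e=f=\tilde e$. As $\Pi$ is stabilizing, Proposition \ref{known}(i) yields $\tilde p\in L^2_{\mathbb{F}}(0,\infty)$. This proves stability.

In both cases $\phi=(Up,w,0)\in\mathcal{D}_T$, and (\ref{positive}) follows from (\ref{square}) and (\ref{orth}). If $J_2^T(\xi)=0$, then $v=e=0$, and (\ref{forced}) gives $\xi=0$. Hence $J_2^T$ is positive on $\Xi_T^*(0)\setminus\{0\}$.

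Now take $p_0=0$, so that $\bar\phi\in\mathcal{D}_T$. For $\xi\in\Xi_T^*(0)$, formulas (\ref{KKT}) and (\ref{orth}) give $J_2^T(\bar\xi,\xi)=0$. Thus $J_2^T(\bar\xi+\xi)=J_2^T(\bar\xi)+J_2^T(\xi)$. Together with (\ref{blocks}), this proves the remaining assertions. $\qquad\Box$

\smallskip
We shall use two coercivity conditions for the leader.

\smallskip
\textbf{(L)} There is $\delta'>0$ such that $J_2^T(\xi)\geqslant\delta'(\|x\|_T^2+\|u_2\|_T^2)$ for all $T<\infty$ and $\xi\in\Xi_T^*(0)$.

\textbf{(L$_\infty$)} For some $\delta'>0$, the same inequality holds for $T=\infty$ and all $\xi\in\Xi_\infty^*(0)$.

\begin{mythm}\label{thm1}
Let (H1)-(H2) hold. The following are equivalent:\\
(i) (S1), (S2) and (L) hold.\\
(ii) The solution of (\ref{DRE}) exists on $[0,\infty)$ and converges to a stabilizing solution $\Pi^\infty$ of (\ref{ARE}).

In this case $\Pi^\infty$ is the only stabilizing solution, and $\Pi_4^\infty\leqslant0$. For every $T\leqslant\infty$ the game is closed-loop solvable, with optimal strategy (\ref{strategy}) and value $V_T(x_0)=\la\Pi_1(T)x_0,x_0\ra$.

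Further, put $\mathbb{A}=\mathcal{A}-\mathcal{N}\Pi^\infty$, and let $-\lambda_*$ be the largest real part of an eigenvalue of the operator $\mathcal{L}M=M\mathbb{A}+\mathbb{A}^\top M+\mathcal{C}^\top M\mathcal{C}$ on $\mathbb{S}^{n+r}$. Then $\lambda_*>0$, and for every $\lambda\in(0,\lambda_*)$ there is $K_\lambda$ such that, for $0\leqslant s\leqslant T<\infty$,
\begin{equation}\label{rate}
|\Pi(T)-\Pi^\infty|\leqslant K_\lambda e^{-\lambda T},\qquad
\E|X^T(s)-X^\infty(s)|^2\leqslant K_\lambda e^{-\lambda(2T-s)}|x_0|^2.
\end{equation}
Here $X^T$ is the solution of (\ref{closed}) from $(x_0,0)$.
\end{mythm}

{\it Proof.} We first assume (i), and proceed in four steps.

{\it Step 1. The solution is global and bounded.} Let $T>0$ lie in the maximal interval of existence of (\ref{DRE}), and let $(\bar\xi,\bar\phi)$ be the closed-loop pair from an arbitrary $X_0=(x_0,p_0)$. Take $\xi^0$ from (\ref{feasible}). By (S2), there is $\phi^0=(Up^0,w^0,0)\in\Xi_T(Up_0)$ with $\|\phi^0\|_T\leqslant K|p_0|$. Put
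$$\eta=\bar\xi-\xi^0\in\Xi_T^*(0),\qquad\psi=\bar\phi-\phi^0\in\mathcal{D}_T.$$
Use (\ref{KKT}) with the pair $(\eta,0)$. Since $J_1^T(\psi,\eta)=0$, we obtain
$$J_2^T(\eta)=-J_2^T(\xi^0,\eta)-J_1^T(\phi^0,\eta)\leqslant K|X_0|\,\|\eta\|_T.$$
By (L) and Proposition \ref{u1}, $\|\eta\|_T^2\leqslant KJ_2^T(\eta)$. Hence $\|\bar\xi\|_T\leqslant K|X_0|$. Next use (\ref{KKT}) with the pair $(\psi,0)$:
$$\delta\|\psi\|_T^2\leqslant J_1^T(\psi)=-J_2^T(\bar\xi,\psi)-J_1^T(\phi^0,\psi)\leqslant K|X_0|\,\|\psi\|_T.$$
Hence $\|\bar\phi\|_T\leqslant K|X_0|$ as well. The solution of (\ref{closed}) therefore satisfies
\begin{equation}\label{L2}
\|X\|_T^2\leqslant K|X_0|^2,
\end{equation}
and (\ref{square}) gives $|\la\Pi(T)X_0,X_0\ra|\leqslant K|X_0|^2$. So $\Pi$ is bounded on its maximal interval, which must be $[0,\infty)$.

{\it Step 2. Uniform stability.} We use Datko's argument \cite{D1972}. Put $m(s)=\E|X(s)|^2$ and $H(t)=\int_t^Tm(s)ds$. After time $t$, equation (\ref{closed}) is the closed-loop system of horizon $T-t$, driven by a Brownian motion independent of $X(t)$. Thus (\ref{L2}) gives $H(t)\leqslant Km(t)=-KH'(t)$. It follows that $H(t)\leqslant Ke^{-\mu t}|X_0|^2$ with $\mu>0$ independent of $T$. Since $\Pi$ is bounded, $m'\leqslant Km$. Hence $m(t)\leqslant K|X_0|^2$ for $t\leqslant1$, and $m(t)\leqslant KH(t-1)$ for $t\geqslant1$. Consequently,
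\begin{equation}\label{decay}
\E|X(t)|^2\leqslant Ke^{-\mu t}|X_0|^2,\qquad0\leqslant t\leqslant T.
\end{equation}

{\it Step 3. Convergence.} For $T'>T$, put
$$\Delta(s)=\Pi(T'-s)-\Pi(T-s),\qquad\mathbb{A}_T(s)=\mathcal{A}-\mathcal{N}\Pi(T-s).$$
Subtracting the Riccati equations gives
$$\dot\Delta+\mathbb{A}_{T'}^\top\Delta+\Delta\mathbb{A}_T+\mathcal{C}^\top\Delta\mathcal{C}=0.$$
Hence $\E\la\Delta(s)X(s),X'(s)\ra$ is constant on $[0,T]$ for any solutions $X,X'$ of (\ref{closed}) with horizons $T,T'$. By (\ref{decay}) and the boundedness of $\Pi$, we get $|\Pi(T')-\Pi(T)|\leqslant Ke^{-\mu T}$. So $\Pi$ has a limit $\Pi^\infty$, which is necessarily an equilibrium of (\ref{DRE}). Letting $T\to\infty$ in (\ref{decay}), with $t$ fixed, shows that $\Pi^\infty$ is stabilizing.

The same computation, applied to the difference of two stabilizing solutions, proves uniqueness. Formulas (\ref{blocks}) with $x_0=0$ and (\ref{positive}) give $\Pi_4(T)\leqslant0$ for $T<\infty$, and hence $\Pi_4^\infty\leqslant0$. Proposition \ref{verify}(ii) now applies for every $T\leqslant\infty$.

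{\it Step 4. The rate.} The solutions of the stable system $[\mathbb{A},\mathcal{C}]$ satisfy $\E\la MX(t),X(t)\ra=\la(e^{t\mathcal{L}}M)X_0,X_0\ra$, so $\lambda_*>0$. The difference $\Gamma=\Pi-\Pi^\infty$ tends to zero and solves $\Gamma'=\mathcal{L}\Gamma-\Gamma\mathcal{N}\Gamma$. The principle of linearized stability gives the first estimate in (\ref{rate}).

The matrix $M=\int_0^\infty e^{\lambda t}e^{t\mathcal{L}}I\,dt$ is positive definite and satisfies $\mathcal{L}M=-\lambda M-I$. Hence
$$\frac{d}{ds}\E\la MX^T,X^T\ra\leqslant\big(-\lambda+K_\lambda e^{-\lambda(T-s)}\big)\E\la MX^T,X^T\ra,$$
and so $\E|X^T(s)|^2\leqslant K_\lambda e^{-\lambda s}|x_0|^2$. The process $D=X^T-X^\infty$ starts at zero, and has drift $\mathbb{A}D-\mathcal{N}\Gamma(T-s)X^T$ and diffusion $\mathcal{C}D$. Therefore
$$\frac{d}{ds}\E\la MD,D\ra\leqslant-\lambda\E\la MD,D\ra+K_\lambda e^{-2\lambda(T-s)-\lambda s}|x_0|^2.$$
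Integration gives the second estimate in (\ref{rate}).

Conversely, assume (ii). The stable system $[\mathbb{A},\mathcal{C}]$ provides square integrable solutions of (\ref{state}) and (\ref{p}) from all initial states. So (S1) and (S2) hold by Proposition \ref{known}(ii). Since $\Pi(\tau)\to\Pi^\infty$, there are $M>0$ and $\tau_0$ such that
$$M[\mathcal{A}-\mathcal{N}\Pi(\tau)]+[\mathcal{A}-\mathcal{N}\Pi(\tau)]^\top M+\mathcal{C}^\top M\mathcal{C}\leqslant-I,\qquad\tau\geqslant\tau_0.$$
Let $\xi\in\Xi_T^*(0)$, and choose $\phi$ as in Proposition \ref{verify}(ii). In (\ref{forced}), apply It\^o's formula to $\la MX,X\ra$ on $[0,(T-\tau_0)^+]$, and Gronwall's inequality on the remaining interval, whose length is at most $\tau_0$. This gives $\|X\|_T\leqslant K(\|v\|_T+\|e\|_T)$. The same bound holds for $u_2=v-R_2^{-1}B_2^\top q$. Now (L) follows from (\ref{positive}). $\qquad\Box$

\smallskip
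The next theorem requires nothing of the leader's finite-horizon problems.

\begin{mythm}\label{thm2}
Let (H1)-(H2) hold and $T=\infty$. The following are equivalent:\\
(i) (S1), (S2) and (L$_\infty$) hold.\\
(ii) Equation (\ref{ARE}) has a stabilizing solution with $\Pi_4\leqslant0$.\\
(iii) Equation (\ref{ARE}) has a stabilizing solution whose strategy (\ref{strategy}) is optimal.
\end{mythm}

{\it Proof.} Proposition \ref{verify}(ii) shows that (ii) implies (iii). Under (iii), optimality at $x_0=0$ gives $J_2^\infty\geqslant0$ on $\Xi_\infty^*(0)$. Then $\Pi_4\leqslant0$ by (\ref{blocks}), and (ii) holds. Under (ii), conditions (S1) and (S2) follow as in the preceding proof, and (L$_\infty$) follows from (\ref{positive}), (\ref{forced}) and Proposition \ref{known}(i).

Now assume (i). Neither (\ref{ARE}) nor the sets $\Xi_T^*(0)$ depend on $G_2$. By Theorem \ref{thm1}, it suffices to prove (L) for $G_2=\kappa I$ with some $\kappa$. Let $T<\infty$ and $\xi\in\Xi_T^*(0)$, and put
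$$\rho^2=\E|x(T)|^2,\qquad a^2=\|x\|_T^2+\|u_2\|_T^2.$$
Any $\phi=(z,w,0)\in\mathcal{D}_\infty$ restricts to an element of $\mathcal{D}_T$. By (\ref{orth}), the contribution of $[0,T]$ to $J_1^\infty(\xi^{[T]},\phi)$ is $-\E\la G_1x(T),z(T)\ra$. Hence (\ref{energy}) and (\ref{tail}) give $|J_1^\infty(\xi^{[T]},\phi)|\leqslant K\rho\|\phi\|_\infty$. By (\ref{corr}) and (\ref{tail}),
$$\big\|(\xi^{[T]})^*-\xi\mathbf{1}_{[0,T]}\big\|_\infty\leqslant K\rho.$$
Apply (L$_\infty$) to $(\xi^{[T]})^*$. Since the leader's cost involves only $x$ and $u_2$, we obtain
$$\E\int_0^T\big[\la Q_2x,x\ra+\la R_2u_2,u_2\ra\big]ds\geqslant\delta'a^2-K\rho(a+\rho)\geqslant\frac{\delta'}{2}a^2-\kappa\rho^2,$$
with $\kappa$ independent of $T$ and $\xi$. This is (L) for $G_2=\kappa I$. $\qquad\Box$

\smallskip
We turn to definite weights.

\smallskip
\textbf{(H3)} $Q_i>0$ and $G_i\geqslant0$ for $i=1,2$.
\smallskip

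Under (H1), this assumption implies (H2) and (L). The following theorem describes the leader's value whether or not (S2) holds. Without Proposition \ref{u1} we have no uniform bound on $u_1$ along the optimal triples. We remove $u_1$ by an integration by parts, a device familiar from singular control \cite{G1966}.

\begin{mythm}\label{thm3}
Let (H1) and (H3) hold, and let $\mathbf{e}_1,\dots,\mathbf{e}_n$ be the standard basis of $\R^n$.\\
(i) If (S1) fails, then $\sum_jV_T(\mathbf{e}_j)\to\infty$ as $T\to\infty$.\\
(ii) If (S1) holds, then $V_\infty$ is a nonnegative quadratic form, $V_T(x_0)\to V_\infty(x_0)$ for every $x_0$, and
\begin{equation}\label{kernel}
\big\{x_0\in\R^n\,\big|\,V_\infty(x_0)=0\big\}=N_1\mathcal{V}^\perp.
\end{equation}
If $x_0\neq0$ belongs to this subspace, Problem (SLQ)$_l$ with $T=\infty$ has no solution at $x_0$.
\end{mythm}

{\it Proof.} (i) Suppose that the sum is bounded along a sequence $T\to\infty$. Since $Q_2>0$, there are $\xi^j\in\Xi_T(\mathbf{e}_j)$ with $\sum_j\|x^j\|_T^2\leqslant K$. Fix a large $T$ in the sequence, and choose $t\in[1,T]$ with $\sum_j\E|x^j(t)|^2\leqslant1/2$. A linear combination of the $\xi^j$ steers any $x_0$ to a state with $\E|x(t)|^2\leqslant|x_0|^2/2$. Its squared norm on $[0,t]$ is at most $c|x_0|^2$ for some fixed $c$.

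Repeat this construction on each interval $[kt,(k+1)t]$, with initial state $x(kt)$ and Brownian motion $W(kt+\cdot)-W(kt)$. By independence, the squared norm on that interval is at most $2^{-k}c|x_0|^2$. Thus $\Xi_\infty(x_0)$ is nonempty for all $x_0$, and (S1) holds by Proposition \ref{known}(ii).

(ii) By (\ref{feasible}), $0\leqslant V_T(x_0)\leqslant K|x_0|^2$ for all $T\leqslant\infty$. The function $V_\infty$ is the infimum of a nonnegative quadratic form over the fibres of a linear surjection, so it is a quadratic form. Proposition \ref{approx} gives $\limsup_TV_T(x_0)\leqslant V_\infty(x_0)$. In the rest of the proof, constants may depend on the fixed vectors $x_0$ and $\ell_0$.

{\it Step 1. The lower limit.} Let $T\geqslant1$, and take $\xi\in\Xi_T^*(x_0)$ with $J_2^T(\xi)\leqslant V_T(x_0)+1/T$. The function $h(s)=\E(|x(s)|^2+|u_2(s)|^2)$ satisfies $\int_0^Th\,ds\leqslant K$. Choose $t_0\in[T-1,T]$ with $\E|x(t_0)|^2\leqslant K$. By switching to $u_1=0$ at time $t_0$, the follower would pay at most $K$ from then on. His optimality and (H3) therefore give $\E\int_{t_0}^T|u_1|^2ds\leqslant K$, and hence
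\begin{equation}\label{terminal}
\E|x(T)|^2\leqslant K.
\end{equation}

Let $t\in[0,T]$ and $\phi=(z,w,0)\in\mathcal{D}_\infty$ with $\|\phi\|_\infty\leqslant1$. Define $\phi'=(z',w',0)\in\mathcal{D}_T$ to be equal to $\phi$ on $[0,t]$ and to use $w'=R_1^{-1}B_1^\top\Lambda z'$ afterwards. By Proposition \ref{V} and (\ref{energy}), there is $\nu>0$ such that
$$\E|z'(s)|^2\leqslant Ke^{-2\nu(s-t)},\qquad s\geqslant t.$$
Since $J_1^T(\xi,\phi')=0$, the contribution of $[0,t]$ to $J_1^\infty(\xi^{[t]},\phi)$ equals
$$-\E\int_t^T\big[\la Q_1x,z'\ra+\la B_1u_1,\Lambda z'\ra\big]ds-\E\la G_1x(T),z'(T)\ra.$$
It\^o's formula eliminates $u_1$ from this expression:
$$\begin{aligned}
\E\int_t^T\la B_1u_1,\Lambda z'\ra ds=\E\la x,\Lambda z'\ra\Big|_t^T-\E\int_t^T\big[&\la Ax+B_2u_2,\Lambda z'\ra+\la x,\Lambda(A+N_1\Lambda)z'\ra\\
&+\la Cx,\Lambda Cz'\ra\big]ds.
\end{aligned}$$
Using (\ref{tail}), (\ref{terminal}) and the Cauchy--Schwarz inequality, we obtain $|J_1^\infty(\xi^{[t]},\phi)|\leqslant K\rho(t)$, where
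$$\rho(t)^2\triangleq\E|x(t)|^2+\int_t^Te^{-\nu(s-t)}h(s)ds+e^{-2\nu(T-t)}.$$
Since $\int_0^T\rho(t)^2dt\leqslant K$, we can choose $t$, independently of $\phi$, with $\rho(t)^2\leqslant K/T$. By (\ref{corr}) and (\ref{tail}), the triple $(\xi^{[t]})^*\in\Xi_\infty^*(x_0)$ lies within distance $KT^{-1/2}$ of $\xi\mathbf{1}_{[0,t]}$. The leader's weights are nonnegative, so
$$V_\infty(x_0)^{1/2}\leqslant\big(V_T(x_0)+1/T\big)^{1/2}+KT^{-1/2}.$$
This proves that $V_T(x_0)\to V_\infty(x_0)$.

{\it Step 2. The null space contains $N_1\mathcal{V}^\perp$.} Let $x_0=N_1\ell_0$ with $\ell_0\in\mathcal{V}^\perp$, and let $0<\varepsilon\leqslant1$. On $[0,\varepsilon]$, use $u_1=-\varepsilon^{-1}R_1^{-1}B_1^\top\ell_0$ and $u_2=0$. Then $B_1u_1=-x_0/\varepsilon$, and Gronwall's inequality gives
$$\E\big|x(s)-(1-s/\varepsilon)x_0\big|^2\leqslant K\varepsilon,\qquad0\leqslant s\leqslant\varepsilon.$$
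Continue with the fixed stabilizer after time $\varepsilon$, and call the resulting triple $\xi$. Then
$$\|x\|_\infty+\|u_2\|_\infty+\|u_1\mathbf{1}_{(\varepsilon,\infty)}\|_\infty\leqslant K\sqrt\varepsilon.$$
Let $\phi=(z,w,0)\in\mathcal{D}_\infty$ with $\|\phi\|_\infty\leqslant1$. We have $\E|z(s)|^2\leqslant Ks$ for $s\leqslant1$, and $\la\ell_0,z(\varepsilon)\ra=0$ by Proposition \ref{V}(i). Hence
$$\E\int_0^\varepsilon\la R_1u_1,w\ra ds=-\frac1\varepsilon\E\int_0^\varepsilon\la\ell_0,B_1w\ra ds=\frac1\varepsilon\E\int_0^\varepsilon\la\ell_0,Az\ra ds,$$
and the last term is at most $K\sqrt\varepsilon$ in absolute value. Thus $|J_1^\infty(\xi,\phi)|\leqslant K\sqrt\varepsilon$, and (\ref{corr}) gives $\|\xi^*-\xi\|_\infty\leqslant K\sqrt\varepsilon$. It follows that $V_\infty(x_0)\leqslant J_2^\infty(\xi^*)\leqslant K\varepsilon$. Therefore $V_\infty(x_0)=0$.

{\it Step 3. The reverse inclusion.} Let $\ell_0\in(N_1\mathcal{V}^\perp)^\perp$, which means that $N_1\ell_0\in\mathcal{V}$. Solve (\ref{dev}) with $z(0)=0$ and
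$$w=R_1^{-1}B_1^\top\ell,\qquad\ell(s)\triangleq\Lambda z(s)+e^{-s}\ell_0.$$
By Proposition \ref{V}(ii), $z$ stays in $\mathcal{V}$ and $(z,w,0)\in\mathcal{D}_\infty$. The process $\ell$, its drift and its diffusion are square integrable. For $\xi\in\Xi_\infty^*(x_0)$, condition (\ref{orth}) gives
$$\E\int_0^\infty\la B_1u_1,\ell\ra ds=-\E\int_0^\infty\la Q_1x,z\ra ds.$$
Insert this in It\^o's formula for $\la x,\ell\ra$ on $[0,\infty)$. We get
$$|\la x_0,\ell_0\ra|\leqslant K\big(\|x\|_\infty+\|u_2\|_\infty\big)\leqslant KJ_2^\infty(\xi)^{1/2}.$$
So $V_\infty(x_0)=0$ implies $\la x_0,\ell_0\ra=0$, which proves (\ref{kernel}).

Finally, if $x_0\neq0$, then $Q_2>0$ and the continuity of $x$ give $J_2^\infty(\xi)>0$ for every $\xi\in\Xi_\infty(x_0)$. Hence the value zero cannot be attained. $\qquad\Box$

\smallskip
We can now characterize closed-loop solvability in terms of the dynamics alone.

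\begin{mythm}\label{thm4}
Let (H1) and (H3) hold. The following are equivalent:\\
(i) The game with $T=\infty$ is open-loop solvable.\\
(ii) The game with $T=\infty$ is closed-loop solvable.\\
(iii) Equation (\ref{ARE}) has a stabilizing solution.\\
(iv) Equation (\ref{DRE}) has a bounded solution on $[0,\infty)$.\\
(v) The games with $T<\infty$ have optimal closed-loop strategies that are bounded uniformly in $T$, and $\sup_{T<\infty}V_T(x_0)<\infty$ for every $x_0$.\\
(vi) (S1) and (S2) hold.

In this case all conclusions of Theorem \ref{thm1} are valid.
\end{mythm}

{\it Proof.} Since (H2) and (L) hold, Theorem \ref{thm1} shows that (vi) implies all the other statements. Clearly (ii) implies (i). Proposition \ref{known}(ii) shows that (iii) implies (vi), and Proposition \ref{verify}(ii) shows that (iv) implies (v).

Assume (i). Every $\Xi_\infty(x_0)$ is nonempty, so (S1) holds. The last assertion of Theorem \ref{thm3} forces $N_1\mathcal{V}^\perp=\{0\}$. By Proposition \ref{V}(iii), this is (S2).

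Assume (v). Then (S1) holds by Theorem \ref{thm3}(i). The closed-loop systems have uniformly bounded coefficients, so $\E|x(s)-x_0|^2\leqslant Ks|x_0|^2$ for $s\leqslant1\leqslant T$. Since $Q_2>0$, there is $c>0$ such that $V_T(x_0)\geqslant c|x_0|^2$ for all $T\geqslant1$. By Theorem \ref{thm3}(ii), $V_\infty$ is positive definite and $N_1\mathcal{V}^\perp=\{0\}$. Again (S2) follows. $\qquad\Box$

\begin{Remark}
Under (H1) and (H3), the solution of (\ref{DRE}) always exists on $[0,\infty)$. Indeed, if the horizons are restricted to $T\leqslant T_0$ and constants may depend on $T_0$, zero feedbacks can replace the stabilizers in Proposition \ref{u1}, in (\ref{feasible}) and in Step 1 of the proof of Theorem \ref{thm1}. Thus the content of (iv) and (v) is the uniform bound.
\end{Remark}

\begin{Example}\label{ex}\rm
Let $a\geqslant0$ and $\sigma\in\R$, and consider
$$dx_1=u_1\,ds,\qquad dx_2=(ax_2+u_2)ds+\sigma x_1\,dW,\qquad x(0)=(\alpha,\beta)^\top,$$
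with $Q_i=I$, $R_i=1$ and $G_i=0$. The feedback $u_1=-x_1$, $u_2=-(a+1)x_2$ shows that (S1) holds. Put $\gamma=a+\sqrt{a^2+1}$.

If $\sigma=0$, then $\mathcal{R}$ is the first coordinate axis and (S2) holds. The follower's Riccati matrix has the entry $\int_0^Te^{2as}ds$, which diverges. Nevertheless $\Pi(T)$ converges exponentially, by Theorem \ref{thm4}. On $[0,\infty)$ the follower plays $u_1=-x_1$, and
$$\lim_{T\to\infty}V_T(x_0)=\tfrac12\alpha^2+\gamma\beta^2.$$

If $\sigma\neq0$, the solutions of (\ref{dev}) satisfy $\frac{d}{ds}\E z_2^2=2a\E z_2^2+\sigma^2\E z_1^2$. Only the zero solution is square integrable. So $\mathcal{V}=\{0\}$, $\mathcal{D}_\infty=\{0\}$, and (S2) fails. Every admissible triple on $[0,\infty)$ is now a response, and It\^o's formula gives
$$J_2^\infty(\xi)=\gamma\beta^2+\E\int_0^\infty\big[(1+\gamma\sigma^2)x_1^2+(u_2+\gamma x_2)^2\big]ds.$$
Taking $u_2=-\gamma x_2$ and $u_1=-kx_1$ with $k\to\infty$, and using Theorem \ref{thm3}, we find
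$$\lim_{T\to\infty}V_T(x_0)=\gamma\beta^2.$$
The infinite-horizon infimum is not attained if $\alpha\neq0$, and $\Pi(T)$ is unbounded.

Thus an arbitrarily small noise lowers the leader's limiting cost by $\alpha^2/2$ and destroys closed-loop solvability on $[0,\infty)$. The reason is that every deviation of the follower excites a mode that he cannot stabilize. On a long horizon, the leader can therefore nearly dictate his control.
\end{Example}

\section{Concluding remarks}

For constant coefficients and positive definite control weights, we have extended the closed-loop solution of \cite{LS2020} to long and infinite horizons, with necessary and sufficient conditions. Under (H3), the two conditions (S1) and (S2) decide solvability on $[0,\infty)$, and (S1) alone decides whether the leader's value has a finite limit. For indefinite weights, under (H2), they characterize convergence to a stabilizing Riccati solution together with the coercivity condition (L). In that case, integrating (\ref{DRE}) computes the stabilizing solution with an exponentially small error, and no initial stabilizer is needed.

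We have not characterized solvability on $[0,\infty)$ when the leader's cost is convex but not coercive. Time-dependent coefficients and control-dependent diffusions are also outside the scope of our theorems. It would be interesting to know what replaces (S2) in those settings.

\end{document}
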